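# Shifted Odds: Weighting Examples Optimally on Corrupted Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for corrupted labels weight each example by the probability that its label is correct. MentorNet, in particular, is finetuned to predict this probability. We ask whether it is the right weight even when it is known exactly, and we answer the question for linear regression with Gaussian features. The right weight is obtained by dividing the odds that the label is correct by the ratio of the clean test error to the noise variance. Ridge regression with these weights attains the Bayes risk up to a factor $1+O(n^{-1/13})$, uniformly over dimensions and feature covariances. For overparameterized students the optimal weights are asymptotically unique up to scale. The unshifted probabilities and all hard selection rules then lose a constant factor, however weight decay is tuned.

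## 1. Introduction

Large models can fit wrong labels, and a common remedy is to give suspicious examples less weight. Jiang *et al.* [12, 13] proposed to learn the weights with a second network, MentorNet. In their finetuning stage [12, Eq. (7)], the mentor is told which labels are correct and is trained by cross-entropy. A perfectly trained mentor therefore outputs the probability $q_i$ that label $i$ is correct, and the student uses $q_i$ as a weight.

This design treats two tasks as one: recognizing wrong labels and teaching the student. We ask whether a mentor that is perfect at the first task is also optimal for the second, and if not, what it should output. In classical statistics the tasks agree, because $q_i$ is the weight used by the EM algorithm. A high-dimensional student, however, can fit much of a label that has only a moderate weight.

For a linear student with squared loss, we show that the optimal weight $v_i$ satisfies

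$$\operatorname{logit} v_i=\operatorname{logit} q_i-\log\kappa,\qquad \kappa=\frac{\text{test error on clean labels}}{\text{noise variance of clean labels}}.\tag{1}$$

The whole correction is one change to the bias of the mentor's final sigmoid. We make three contributions:

- We prove that the weights (1) make the student Bayes-optimal up to a vanishing relative error. The bound holds at every sample size and does not depend on the dimension or the covariance.
- We show that the mentor needs only the loss, the label and $\kappa$, and we find its explicit data regularizer.
- We prove that the shift is necessary and that weight decay cannot replace it.

## 2. Related Work

The posterior probability that an observation is clean is central to Bayesian outlier analysis [7] and to EM [10]. It is also used in deep learning [2, 12]. Chiu *et al.* [8] argued that optimal weights are proportional to it. Self-paced learning [14] uses binary weights instead. Zhai *et al.* [21] showed that weights have no effect on a linear model trained to interpolation. We determine the optimal weights between this extreme and the classical one.

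Optimal losses in high dimensions were derived for log-concave noise by Bean *et al.* [6] and Advani and Ganguli [1]. The likelihood of a corrupted label is not log-concave in the prediction. For general likelihoods, Barbier *et al.* [4] computed the Bayes risk. Vilucchio *et al.* [20] and Montanari and Saeed [17] characterized non-convex minimizers under stability or sample-size conditions. These results are limits with $n$ proportional to $d$. The update of a Gaussian belief by a possibly corrupted observation appears in expectation propagation [15], which, like adaptive TAP theory [18], takes the leave-one-out posterior to be Gaussian. Under that approximation (1) is a short calculation, although we have not seen it stated. We prove it with no limit, approximation or stability condition.

Our proof follows an idea of Reeves and Pfister [19]. If one more observation barely lowers the Bayes risk, then the posterior is weakly correlated and its random projections are nearly Gaussian. Such conclusions are usually obtained on average over the sample size [19] or after adding side information [5, 16]. We obtain them at every sample size, including at phase transitions, because a corrupted dataset can be padded with a fake example almost undetectably. This is a form of sample amplification [3].

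## 3. Model

Let $w^*\sim N(0,I_d)$ and $x_1,\dots,x_n\sim N(0,\Sigma)$ be independent, where $\Sigma\succ0$ and $\operatorname{tr}\Sigma=1$. Each label is independently clean ($s_i=1$) with probability $1-p$ and corrupted ($s_i=0$) otherwise:

$$y_i=x_i^\top w^*+\sigma\xi_i\ \text{ if } s_i=1,\qquad y_i\sim\nu\ \text{ if } s_i=0 .$$

The noise $\xi_i\sim N(0,1)$ and the draws from $\nu$ are independent of everything else. We assume $0<p<1$ and $\sigma>0$, and that $\nu$ is a positive bounded density with all moments finite. Unless stated otherwise, constants $c,C>0$ depend only on $p,\sigma,\nu$.

The training set is $\mathcal D=(X,y)$, and the $s_i$ are hidden. Given weights $t_i\ge0$ and weight decay $\theta>0$, the student returns

$$w(t,\theta)=\arg\min_w\ \sum_{i=1}^n t_i(y_i-x_i^\top w)^2+\theta\|w\|^2 .$$

The excess error on clean test data is $\operatorname{Risk}(w)=\mathbb E\|w-w^*\|_\Sigma^2$, where $\|h\|^2_\Sigma=h^\top\Sigma h$. Among all functions of $\mathcal D$ it is minimized by $\hat w=\mathbb E[w^*\mid\mathcal D]$. With $R=\operatorname{Risk}(\hat w)\le1$, every estimator satisfies

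$$\operatorname{Risk}(w)=R+\mathbb E\|w-\hat w\|^2_\Sigma.\tag{2}$$

Define

$$q_i=\mathbb P(s_i=1\mid\mathcal D),\qquad V=\mathbb E\big[\|w^*-\hat w\|_\Sigma^2\mid\mathcal D\big],\qquad \kappa=1+V/\sigma^2 .$$

We call the $q_i$ the *calibrated* weights. The quantity $\sigma^2+V$ is the posterior expected test error of $\hat w$ on clean labels.

## 4. The Weighting Scheme

The *shifted* weights of Eq. (1) are

$$v_i=\frac{q_i}{q_i+\kappa(1-q_i)} .$$

To see why they arise, suppose the inputs are orthonormal and $V=1$, as happens when $d\gg n$ and $\Sigma=I/d$. The Bayes prediction at $x_i$ is $q_iy_i/(1+\sigma^2)$. With $\theta=\sigma^2$, the student predicts $t_iy_i/(t_i+\sigma^2)$. The first expression is linear in the probability, while the second saturates in the weight. They agree when $t_i=v_i$. The same formula remains correct when the examples interact.

**Theorem 1.** *For all $n\ge2$, $d\ge1$ and $\Sigma$,*

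$$\operatorname{Risk}\big(w(v,\sigma^2)\big)\le\big(1+Cn^{-1/13}\big)R .$$

*Moreover, $\operatorname{Risk}(w(q,\sigma^2))\le(1+C_\varepsilon n^{\varepsilon}\sqrt R)\,R$ for every $\varepsilon>0$.*

The second bound recovers the classical picture: calibration suffices when $R$ decays polynomially in $n$. Otherwise the shift can be large. If $\Sigma=I/d$, $d\ge2n$ and $\sigma^2=0.1$, then $V\ge1/2$ and $\kappa\ge6$. A label that is correct with probability $0.9$ then receives weight at most $0.6$. All proofs follow the references.

## 5. The Optimal MentorNet

### 5.1. Inputs and data regularizer

The weight $v_i$ depends on the whole dataset, whereas a MentorNet sees a few features of one example. These features are enough. Let $\varphi_\kappa$ be the $N(0,\kappa\sigma^2)$ density and put $c_\kappa(y)=\log\frac{(1-p)\varphi_\kappa(0)}{p\nu(y)}$. For $v\in[0,1]$ define

$$G(v;y,\kappa)=2\sigma^2\big[q\log q+(1-q)\log(1-q)-c_\kappa(y)\,q\big],\qquad q=\frac{\kappa v}{1+(\kappa-1)v},$$

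and let $g_m(\ell,y,\kappa)=\arg\min_{v\in[0,1]}\{v\ell+G(v;y,\kappa)\}$.

**Theorem 2.** *The minimizer is unique for $\ell\ge0$. With $\ell_i=(y_i-x_i^\top\hat w)^2$, for all $n\ge2$, $d$ and $\Sigma$,*

$$\mathbb E\,|v_i-g_m(\ell_i,y_i,\kappa)|\le Cn^{-1/25}.$$

In the terminology of [12], $G$ is an explicit data regularizer and $g_m$ is its implicit form. The function $G$ is the entropy regularizer of EM, evaluated at the probability instead of the weight. By Theorems 1 and 2, the pair $(\hat w,v)$ is nearly fixed by each half of alternating minimization on $\sum_i[v_i\ell_i+G(v_i;y_i,\kappa)]+\sigma^2\|w\|^2$.

### 5.2. Training

Suppose the mentor is finetuned by cross-entropy at the student $\hat w$. Its ideal output is $\mathbb E[s_i\mid\ell_i,y_i,\kappa]$. The proof of Theorem 2 shows that this is within $Cn^{-1/25}$ of $q_i$ in mean, so it suffices to subtract $\log\kappa$ from the final bias. Equivalently, one can train with the loss

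$$-s_i\log v-\kappa(1-s_i)\log(1-v),$$

whose conditional expectation given $\mathcal D$ is minimized at $v=v_i$. Trusting a wrong label should cost $\kappa$ times as much as doubting a correct one.

## 6. Comparison with Other Schemes

Two questions remain. Can different weights do as well (Section 6.1)? Does calibration suffice when examples outnumber parameters by a large constant (Section 6.2)? We fix $p,\sigma,\nu$ and let $n\to\infty$. The weights and the weight decay may be arbitrary functions of $\mathcal D$.

### 6.1. Overparameterized students

**Theorem 3.** *Fix $\gamma>0$ and suppose that $\Sigma$ has at least $2n$ eigenvalues of size at least $\gamma/n$. Let $I$ be a uniformly random index.*

*(a) If $\operatorname{Risk}(w(t,\theta))-R\to0$, then $(\sigma^2/\theta)\,t_I-v_I\to0$ in probability.*

*(b) If $t=q$, or if $t\in\{0,1\}^n$, then $\liminf\operatorname{Risk}(w(t,\theta))/R>1$.*

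Part (b) covers every rule that keeps or discards examples, including hard self-paced learning.

### 6.2. Every ratio of examples to parameters

Here the corrupted labels have the same limiting marginal law as the clean ones.

**Theorem 4.** *Let $\Sigma=I/d$, $\nu=N(0,1+\sigma^2)$ and $n/d\to\alpha\in(0,\infty)$. Then $\liminf\operatorname{Risk}(w(q,\theta))/R>1$ for every choice of $\theta$.*

## 7. Conclusion

For linear regression on corrupted labels, a mentor that reports the exact probability of a correct label is suboptimal in high dimensions. Shifting its logit by $-\log\kappa$ makes it Bayes-optimal for every feature covariance.

The results identify what a mentor should learn. They do not show that alternating between mentor and student converges, or that the posterior quantities $q_i$ and $\kappa$ can be computed efficiently. We have not optimized the exponents or evaluated the gaps in Section 6. Classification and non-linear students remain open.

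## Proof of Theorem 1

**Notation.** For numbers, $a\lesssim b$ means $a\le C_\varepsilon n^\varepsilon b$ for every $\varepsilon>0$. For a random variable, $Y=\tilde O(a)$ means $\|Y\|_{L^k}\lesssim a$ for every fixed $k$. If $Y=\tilde O(a)$ and $0\le Y'=\tilde O(1)$, then splitting at $|Y|=n^\varepsilon a$ gives

$$\mathbb E\,|Y|Y'\lesssim a\,(\mathbb EY'+n^{-10}).$$

We use this rule freely. The term $n^{-10}$ is always negligible, because $R\ge c/n$ by Lemma 1. The variables $\|w^*\|_\Sigma$, $\|\hat w\|_\Sigma$, $\kappa$ and $y_i$ have bounded moments of all orders.

For an $N\times k$ standard Gaussian matrix $Z$ and $\Sigma'\succeq0$, each of the following holds with probability at least $1-e^{-z^2/2}$ [9, 11]:

$$s_{\min}(Z)\ge\sqrt N-\sqrt k-z,\qquad \|Z\Sigma'^{1/2}\|\le(\sqrt N+z)\|\Sigma'\|^{1/2}+(\operatorname{tr}\Sigma')^{1/2}.\tag{3}$$

A subscript minus, as in $\mathcal D_-,\hat w_-,V_-,\kappa_-,R_-$, refers to the first $n-1$ examples. Put $\eta=\min(R^{1/2},n^{-1/12})$.

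**Lemma 1.** *We have $R\ge c/n$. Both $\|w^*-\hat w\|_\Sigma^2$ and $\|w^*-\hat w_-\|_\Sigma^2$ are $\tilde O(R)$.*

*Proof.* Let $M=I+n\Sigma/\sigma^2$ and $R_0=\operatorname{tr}(\Sigma M^{-1})\ge(1+n/\sigma^2)^{-1}$. Let $\mathcal D^\circ$ be the dataset before corruption. Revealing it can only help, so Jensen's inequality gives

$$R\ge\mathbb E\operatorname{tr}\Sigma(I+X^\top X/\sigma^2)^{-1}\ge R_0 .$$

It suffices to prove $\|w^*-\hat w\|_\Sigma^2=\tilde O(R_0)$, since replacing $n$ by $n-1$ at most doubles $R_0$. We use a standard Hellinger argument, as in [22].

Let $\iota(w)=\log(p(\mathcal D\mid w)/p(\mathcal D))$, and let $w'$ be a posterior sample. Under parameters $w$ and $w'$, the laws of one example are at total variation distance at least $c\min(1,\|w-w'\|_\Sigma)$. Their Hellinger affinity therefore satisfies $\mathcal A(w,w')\le\exp(-c\min(1,\|w-w'\|_\Sigma^2))$. Integrating over $\mathcal D$ first gives

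$$\mathbb E\big[\mathcal A(w^*,w')^{-n}e^{-(\iota(w^*)+\iota(w'))/2}\big]=1 .$$

Let $\iota^\circ$ be the analogue of $\iota(w^*)$ for $\mathcal D^\circ$. Corruption does not depend on $w^*$, so $\mathbb Ee^{\iota(w^*)-\iota^\circ}=1$. If $\mathbb Ee^Y\le1$, then $Y_+$ has bounded moments. Also $\iota(w')$ has the law of $\iota(w^*)$. Hence

$$\big\|n\min(1,\|w^*-w'\|^2_\Sigma)\big\|_{L^k}\le C_k(1+\|\iota^\circ\|_{L^k}).$$

Let $\Lambda=\log\det(I+X^\top X/\sigma^2)$, and let $\mu_j$ be the eigenvalues of $XX^\top$. Diagonalizing shows that, given $X$, the variable $\iota^\circ$ has the law of

$$\tfrac12\Lambda+\sum_j\sqrt{\mu_j/(\mu_j+\sigma^2)}\;Z_jZ_j',$$

with independent standard normals $Z_j,Z_j'$. The squared coefficients sum to at most $\Lambda$. By concavity, $\Lambda\le\log\det M+\sigma^{-2}\sum_ix_i^\top M^{-1}x_i$. Both terms are $\tilde O(nR_0)$, the first because $\log(1+z)\le\frac z{1+z}(1+\log(1+z))$.

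Thus $\min(1,\|w^*-w'\|_\Sigma^2)=\tilde O(R_0)$. Multiply by $1+\|w^*-w'\|^2_\Sigma=\tilde O(1)$ and average over $w'$ using Jensen's inequality. ∎

The next lemma is where corruption helps.

**Lemma 2.** $\mathbb E\|\hat w-\hat w_-\|_\Sigma^2=R_--R\lesssim R/\sqrt n$.

*Proof.* The equality is (2). Let $L=\|w^*-\hat w\|^2_\Sigma$, and let $K$ be the number of corrupted labels. Given $s_n=0$, the last example is independent of $(w^*,\mathcal D_-)$, so $\mathbb E[L\mid s_n=0]\ge R_-$. By exchangeability, $\mathbb E[L\mid s_n=0]=\mathbb E[LK]/(np)$. Hence

$$R_--R\le\mathbb E\Big[L\Big(\frac K{np}-1\Big)\Big]\le\|L\|_{L^2}\sqrt{\frac{1-p}{np}} .$$

Now apply Lemma 1. ∎

Write $\beta=\Sigma^{1/2}w^*$, $\hat\beta=\Sigma^{1/2}\hat w_-$, $\delta=\beta-\hat\beta$ and $g=\Sigma^{-1/2}x_n$. Let

$$S=\mathbb E[\delta\delta^\top\mid\mathcal D_-],\qquad \Gamma=\|S\|_F^2+\operatorname{Var}(\|\delta\|^2\mid\mathcal D_-).$$

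**Lemma 3.** $\mathbb E\Gamma\lesssim R\eta^2$ *and* $\mathbb E(V-V_-)^2\lesssim R\eta^2$.

*Proof.* The vector $T=y_ng/(1-p)$ satisfies $\mathbb E[T\mid w^*,\mathcal D_-]=\beta$. Put $\Delta=\mathbb E[\delta\mid\mathcal D]=\Sigma^{1/2}(\hat w-\hat w_-)$. Then $S=\mathbb E[\delta T^\top\mid\mathcal D_-]=\mathbb E[\Delta T^\top\mid\mathcal D_-]$. Cauchy–Schwarz in each row gives

$$\|S\|_F^2\le\mathbb E[\|\Delta\|^2\mid\mathcal D_-]\;\big\|\mathbb E[TT^\top\mid\mathcal D_-]\big\| .$$

The last factor is at most $C\,\mathbb E[y_n^4\mid\mathcal D_-]^{1/2}=\tilde O(1)$. By Lemma 2, $\mathbb E\|S\|_F^2\lesssim R/\sqrt n$.

Since $\|\delta\|^2=\|\beta\|^2-2\hat\beta^\top\delta-\|\hat\beta\|^2$,

$$\operatorname{Var}(\|\delta\|^2\mid\mathcal D_-)\le2\operatorname{Var}(\|\beta\|^2\mid\mathcal D_-)+8\|\hat\beta\|^2\|S\|_F .$$

The first term has mean at most $C/n$, because an affine function of $\sum_{j<n}y_j^2$ estimates $\|\beta\|^2$ with that mean squared error. Therefore $\mathbb E\Gamma\lesssim R^{1/2}n^{-1/4}$. Lemma 1 also gives $\mathbb E\Gamma\lesssim R^2$. The geometric mean of these bounds with exponents $2/3$ and $1/3$ is $Rn^{-1/6}$. This proves the first claim.

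Finally, $V-V_-=(\mathbb E[\|\delta\|^2\mid\mathcal D]-V_-)-\|\Delta\|^2$. The first part has second moment at most $\mathbb E\Gamma$. Lemmas 1 and 2 give $\mathbb E\|\Delta\|^4\lesssim R^2/\sqrt n\le R\eta^2$. ∎

For the last example we drop the index $n$ and define

$$u=y-x^\top\hat w_-,\qquad \zeta=g^\top\delta,\qquad m=\mathbb E[\zeta\mid\mathcal D,s=1],\qquad e=m-(1-1/\kappa)u .$$

Here $u$ is the leave-one-out residual, and $m$ is the change in the prediction if the label is known to be clean. Define $u_i,m_i,e_i$ in the same way by leaving out example $i$.

**Lemma 4.** *Let $e_-=m-(1-1/\kappa_-)u$. Then $\mathbb E[se_-^2]\lesssim R\eta$ and $\mathbb E[qe^2]\lesssim R\eta$.*

*Proof.* Fix $\mathcal D_-$ and $g$, and let $\langle\cdot\rangle$ denote the average over the law of $\delta$ given $\mathcal D_-$. When $s=1$, the residual $u=\zeta+\sigma\xi$ has density $A(u)=\langle\varphi_1(u-\zeta)\rangle$, and $Am=\langle\zeta\varphi_1(u-\zeta)\rangle$. Therefore

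$$B(u):=\langle\zeta\varphi_1(u-\zeta)+V_-\varphi_1'(u-\zeta)\rangle=\kappa_-A(u)\,e_- .$$

The Fourier transform of $B$ is $e^{-\sigma^2z^2/2}\langle(\zeta-izV_-)e^{iz\zeta}\rangle$.

Take a conditionally independent copy $\delta'$ of $\delta$, and put

$$J=\delta^\top\delta',\qquad U=\|\delta\|^2-V_--J,\qquad U'=\|\delta'\|^2-V_--J .$$

Then $\langle J\rangle=0$, $\langle J^2\rangle=\|S\|_F^2$ and $\langle U^2\rangle=\langle U'^2\rangle=\Gamma$. For a polynomial $f$ we have $\mathbb E[f(g)e^{ig^\top h}]=e^{-\|h\|^2/2}\,\mathbb Ef(g+ih)$. With $h=z(\delta-\delta')$, this gives

$$\mathbb E_g\big|\langle(\zeta-izV_-)e^{iz\zeta}\rangle\big|^2=\big\langle(J+z^2UU')\,e^{-z^2\|\delta-\delta'\|^2/2}\big\rangle\le2z^2\Gamma .$$

To bound the term containing $J$, we subtracted $\langle J\rangle e^{-z^2V_-}=0$ and used $\|\delta-\delta'\|^2-2V_-=U+U'$. Plancherel's theorem and Lemma 3 now give $\mathbb E\int B^2\lesssim R\eta^2$.

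Since $u$ has bounded moments, the range $|u|>n^\varepsilon$ is negligible. Cauchy–Schwarz on the remaining interval gives $\mathbb E[s|e_-|]\lesssim R^{1/2}\eta$. By Lemma 1 and conditional Jensen, $se_-=\tilde O(R^{1/2})$. Hence $\mathbb E[se_-^2]\lesssim R\eta$.

For the second claim, use $\mathbb E[qe^2]=\mathbb E[se^2]$, the bound $|e-e_-|\le|u||V-V_-|/\sigma^2$, and Lemma 3. ∎

**Lemma 5.** *Let $H_t=X^\top\operatorname{diag}(t)X+\sigma^2I$ and $Q_t=n\|\Sigma^{1/2}H_t^{-1}\Sigma^{1/2}\|$. Then $Q_q=\tilde O(1)$.*

*Proof.* We have $H_q=\mathbb E[H_s\mid\mathcal D]$. Matrix inversion is operator convex, so $Q_q\le\mathbb E[Q_s\mid\mathcal D]$. It remains to bound $Q_s$.

Let $X_c$ consist of the $N$ clean rows. Write $h=h_1+h_2$, where $h_1$ is the projection on the top $\min(d,\lfloor N/4\rfloor)$ eigenvectors of $\Sigma$. The other eigenvalues are at most $4/N$. By (3) and a binomial tail bound, with probability at least $1-Ce^{-cn}$ we have $N\ge(1-p)n/2$ and, for all $h$,

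$$\|X_ch_1\|\ge\tfrac14\sqrt N\|h_1\|_\Sigma,\qquad\|X_ch_2\|\le4\|h\| .$$

Then $\sqrt N\|h\|_\Sigma\le4\|X_ch\|+18\|h\|$, so $Q_s\le C$. On the exceptional event, $Q_s\le n/\sigma^2$. ∎

**Completion of the proof.** Given $\mathcal D$ and all the $s_i$, the posterior mean is the ridge solution on the clean examples. Averaging its normal equations over the $s_i$ gives

$$\sigma^2\hat w=X^\top a,\qquad a_i=\mathbb E[s_i(y_i-x_i^\top w^*)\mid\mathcal D]=q_i(u_i-m_i).\tag{4}$$

An example known to be corrupted leaves the posterior unchanged, so

$$r_i:=y_i-x_i^\top\hat w=u_i-q_im_i=u_i\big(1-(1-1/\kappa)q_i\big)-q_ie_i.\tag{5}$$

For $\kappa'\ge1$, let $t_i=q_i/(q_i+\kappa'(1-q_i))$. Then $t_i\ge q_i/\kappa'$ and $q_i-t_i=q_i(1-t_i)(1-1/\kappa')$. Hence

$$a_i-t_ir_i=-(1-t_i)\,q_i\big(m_i-(1-1/\kappa')u_i\big).\tag{6}$$

By (4), $H_t(\hat w-w(t,\sigma^2))=\sum_i(a_i-t_ir_i)x_i$. Also $H_t\succeq H_q/\kappa'$ and $\|H_t^{-1/2}X^\top\operatorname{diag}(t)^{1/2}\|\le1$. Therefore

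$$\|\hat w-w(t,\sigma^2)\|_\Sigma^2\le\frac{\kappa'Q_q}{n}\sum_i\frac{(a_i-t_ir_i)^2}{t_i}\le\frac{\kappa'^2Q_q}n\sum_iq_i\big(m_i-(1-1/\kappa')u_i\big)^2 .$$

For $\kappa'=\kappa$, Lemmas 4 and 5 show that the expectation is $\lesssim R\eta\le Rn^{-1/12}$. For $\kappa'=1$, we have $m_i=e_i+\tilde O(R)$, so the expectation is $\lesssim R\eta+R^2\lesssim R^{3/2}$. Both claims follow from (2). ∎

## Proof of Theorem 2

By exchangeability, take $i=n$. Define

$$P_\kappa(u,y)=\frac{(1-p)\varphi_\kappa(u)}{(1-p)\varphi_\kappa(u)+p\nu(y)},\qquad\text{so that}\quad\operatorname{logit}P_\kappa=c_\kappa(y)-\frac{u^2}{2\kappa\sigma^2}.$$

The density $A$ of Lemma 4 satisfies $(\log(A/\varphi_{\kappa_-}))'=e_-/\sigma^2$. Pinsker's inequality and the Gaussian log-Sobolev inequality give

$$\|A-\varphi_{\kappa_-}\|_1^2\le\kappa_-\sigma^{-2}\int Ae_-^2\,du .$$

By Lemma 4, $\mathbb E\|A-\varphi_{\kappa_-}\|_1\lesssim n^{-1/24}$.

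Bayes' rule gives $q=(1-p)A(u)/((1-p)A(u)+p\nu(y))$. The denominator is the conditional density of $y$, and its product with $|q-P_{\kappa_-}|$ is at most $|A-\varphi_{\kappa_-}|$. Moreover, $|\partial_\kappa P_\kappa|\le C(1+u^2)$ for $\kappa\ge1$. With Lemma 3 we obtain

$$\mathbb E|q-P_{\kappa_-}(u,y)|+\mathbb E|q-P_\kappa(u,y)|\lesssim n^{-1/24}.\tag{7}$$

For fixed $y$ and $\kappa$, the map $\Psi(u)=u(1-(1-1/\kappa)P_\kappa(u,y))$ is odd and has derivative at least $1/\kappa$. Let $\hat u=\Psi^{-1}(r)$ and $\hat q=P_\kappa(\hat u,y)$. Note that $\hat q$ depends only on $(\ell,y,\kappa)$.

By (5), (7) and Lemma 4, $\mathbb E|r-\Psi(u)|\lesssim n^{-1/24}$. Since $|\hat u-u|\le\kappa|r-\Psi(u)|$ and $|\partial_uP_\kappa|\le|u|/\sigma^2$, it follows that $\mathbb E|\hat q-q|\lesssim n^{-1/24}$.

Now parameterize the weight by $v=q'/(\kappa-(\kappa-1)q')$ with $q'\in[0,1]$. This function is increasing, convex and $\kappa$-Lipschitz. So $v\ell+G$ is strictly convex in $q'$, with first-order condition

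$$\frac{\kappa\ell}{(\kappa-(\kappa-1)q')^2}+2\sigma^2\big(\operatorname{logit}q'-c_\kappa(y)\big)=0 .$$

At $\ell=r^2$ and $q'=\hat q$, the first term equals $\hat u^2/\kappa$, so the condition holds. Thus $|v_n-g_m(\ell_n,y_n,\kappa)|\le\kappa|q-\hat q|$, which proves the theorem. ∎

## Proof of Theorem 3

Constants may now depend on $\gamma$. Rescale the weights so that $\theta=\sigma^2$.

**(a)** Let $w'=w(t,\sigma^2)$ have residuals $r'_i$, and put $a_i'=t_ir_i'$. By the normal equations and (4),

$$h:=w'-\hat w=X^\top(a'-a)/\sigma^2 .$$

By (2), $\|h\|_\Sigma=o_P(1)$. By (3), with probability tending to one,

$$X\Sigma X^\top\succeq(c/n)I,\qquad X^\top X\preceq9(n\Sigma+I).$$

The first bound uses the top $2n$ eigenvectors, and the second uses $\Sigma'=\Sigma(n\Sigma+I)^{-1}$. The first gives $\|a'-a\|^2=o_P(n)$. The second, together with $\sigma^2\|h\|^2\le\|a'-a\|\|Xh\|$, gives $\|r'-r\|^2=\|Xh\|^2=o_P(n)$. By (6) and Lemma 4,

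$$t_Ir_I'=v_Ir_I+o_P(1),\qquad r_I'=r_I+o_P(1).$$

By (5), $|r_I|\ge|u_I|/\kappa-o_P(1)$. Since $u_I$ has a bounded density and $\kappa=O_P(1)$, the residual $r_I$ is bounded away from zero in probability. Dividing proves (a).

**(b)** Suppose the claim fails along a subsequence, so that (a) applies. After rescaling, $t=\tau q$ or $t\in\{0,\tau\}^n$ for some $\tau=\tau(\mathcal D)$. By (7), $q_I$ and $v_I$ are bounded away from zero in probability. The posterior equals the prior on the null space of $X$. So $V$ is at least the sum of the eigenvalues of $\Sigma$ after the $n$th, and $V\ge\gamma$.

Let $I'$ be an independent copy of $I$.

- If $t=\tau q$, then $\tau=1/(\kappa-(\kappa-1)q_I)+o_P(1)$, and likewise for $I'$.
- If $t\in\{0,\tau\}^n$, then $t_I=t_{I'}=\tau$ with probability tending to one, so $v_I-v_{I'}=o_P(1)$.

In both cases $q_I-q_{I'}=o_P(1)$. The average of the $q_i$ is $\mathbb E[\frac1n\sum_is_i\mid\mathcal D]$, which tends to $1-p$. Hence $\operatorname{Var}(q_n)\to0$.

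On the other hand, $W=y_nx_n^\top\hat w_-$ has bounded variance, and

$$\operatorname{Cov}(q_n,W)=\operatorname{Cov}(s_n,W)=p(1-p)\,\mathbb E\|\hat\beta\|^2 .$$

Work in an eigenbasis of $\Sigma$, so that $\beta_j\sim N(0,\lambda_j)$. Average the statistic $T$ of Lemma 3 over the first $n-1$ examples. Its $j$th coordinate has covariance $\lambda_j$ with $\beta_j$ and variance at most $\lambda_j+C/n$. Therefore

$$\mathbb E\|\hat\beta\|^2\ge\sum_j\frac{\lambda_j^2}{\lambda_j+C/n}\ge c .$$

This contradicts $\operatorname{Var}(q_n)\to0$. ∎

## Proof of Theorem 4

Constants may now depend on $\alpha$. Suppose the claim fails along a subsequence, and let $w'=w(q,\theta)$ have residuals $r'$. By (3), $\|X\|$ has bounded moments and is at most $C$ with probability tending to one. By (2), both $\|w'-\hat w\|$ and $\|r'-r\|$ are $o_P(\sqrt n)$.

Let $f$ be bounded and continuous, or the identity, and put $b=\sum_if(y_i)x_i$. By the law of large numbers,

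$$b^\top w^*/n\to\frac{1-p}{1+\sigma^2}\int yf(y)\,\nu(y)\,dy\quad\text{in }L^2 .$$

Conditioning on $\mathcal D$ shows that $b^\top\hat w/n$ has the same limit.

Taking $f(y)=y$ gives $\|\hat w\|^2\ge cn$ with probability tending to one. Two facts follow. First, $\theta=O_P(1)$, because $\theta w'=\sum_iq_ir_i'x_i$. Second, $V=1-\|\hat w\|^2/d+o_P(1)\le1-c$ with probability tending to one. Revealing $\mathcal D^\circ$ also shows that $V\ge(1+\|X\|^2/\sigma^2)^{-1}$. By Lemma 3, we may pass to a subsequence on which $V_-$ converges in law to some $V_\infty\in[c,1-c]$.

Now let $f$ be bounded and continuous with $\int yf\nu=0$. Multiply the normal equations of $w'$, and (4), by $b^\top/n$. Both left sides tend to zero in probability. Since $q_ir_i-a_i=q_i(1-q_i)m_i$, subtracting gives

$$\frac1n\sum_iq_i(1-q_i)m_i\,x_i^\top b\to0\quad\text{in probability}.$$

This average has a bounded second moment, so its mean also tends to zero. Put

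$$\psi=(1-1/\kappa_-)\big(1-P_{\kappa_-}(u,y)\big)u .$$

Lemmas 3 and 4 and (7) let us replace $q(1-q)m$ by $q\psi$. We may then replace $q$ by $s$, because the other factors are functions of $\mathcal D$. With $b_-=\sum_{i<n}f(y_i)x_i$, we obtain

$$\mathbb E\big[\psi\,\big(\|x_n\|^2f(y_n)+x_n^\top b_-\big)\,\big|\,s_n=1\big]\to0 .$$

Given $w^*$, $\mathcal D_-$ and $s_n=1$, the vector $(x_n^\top\hat w_-,\ u,\ x_n^\top b_-)$ is centered Gaussian. Its off-diagonal covariances tend to zero, by Lemma 3 and the limits above applied to $\mathcal D_-$. Its first two variances are $1-V_-+o_P(1)$ and $\sigma^2+V_-+o_P(1)$. The term containing $b_-$ therefore vanishes in the limit, and $\|x_n\|^2\to1$.

In the limit, $y\sim\nu$ is independent of $V_\infty$, and

$$u\mid y,V_\infty\sim N\big(\rho y,\ \rho(1-V_\infty)\big),\qquad\rho=\frac{\sigma^2+V_\infty}{1+\sigma^2}\in[c,1-c].$$

Let $F(y)=\mathbb E[\psi\mid y]$ under this limit law. We have shown that $\int Ff\nu=0$ for every bounded continuous $f$ with $\int yf\nu=0$. Hence the continuous function $F$ is a multiple of $y$.

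For fixed $y$ and $V_\infty$, the function $\psi$ is odd in $u$ and positive for $u>0$. So $F(y)>0$ for $y>0$. On the other hand,

$$|\psi|\le|u|\min\Big(1,\ C\exp\frac{u^2/\rho-y^2}{2(1+\sigma^2)}\Big).$$

On $|u|\le\rho^{3/4}y$ this bound is exponentially small in $y^2$, and the complementary event has exponentially small conditional probability. Thus $F(y)\to0$ as $y\to\infty$. No multiple of $y$ has both properties, which is a contradiction. ∎
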